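# On the Cost of Mean Square Error Optimal Estimation with Pre-trained Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained diffusion model (DM) supplies the conditional mean estimator (CME) for white Gaussian noise. This paper determines how many network calls are needed to reach the CME under a general observation model, in the worst case over priors and over DMs with small excess training loss. Up to polynomial factors and polynomial changes of accuracy, the answer is $e^d$, where $d$ is an information distance between the observation and the nearest white Gaussian observation. A two-stage sampler attains this cost, and no adaptive black-box estimator improves on it. We compute the exact exponent for all memoryless channels with finite input alphabet and all linear inverse problems with bounded operator norm. Apart from degenerate cases, it vanishes only when the problem is equivalent to white Gaussian denoising. The lower bounds need no complexity assumption.

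## 1 INTRODUCTION

DMs (Ho et al., 2020) are trained to remove additive white Gaussian noise (AWGN). They are then reused as priors for deblurring, inpainting, photon counting, and quantized measurements. The natural target in these problems is the CME $\mathbb E[X|Y]$, which minimizes the mean square error (MSE).

Fesl et al. (2025) asked how a pre-trained DM can reach the CME efficiently and provably. They studied AWGN and left other noise models and general inverse problems open. For these problems, consistent Monte Carlo methods are known, and so are hardness results for particular operators. To our knowledge, the cost of a given observation model has not been determined. *How many calls to a pre-trained DM are necessary and sufficient for MSE-optimal estimation under a given observation model?*

**Theorem 1.1 (Main result (informal)).** *Couple the observation $Y$ with a white Gaussian observation $U$ of the same signal $X\in\mathbb R^N$. The worst-case number $Q$ of DM calls needed to reach the CME satisfies*

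$$\log Q\;\approx\;\sup_{\text{priors}}\ \inf_{\text{noise level, coupling}}\ \max\{I(X;U|Y),\,I(X;Y|U)\}.$$

*A one-shot version holds for general observation models up to polynomial factors in $Q$ and polynomial changes of accuracy. For memoryless and linear models, it yields explicit formulas for $\log Q$ up to $o(N)$.*

The contributions are the following.

1) We give an estimator that guesses a diffusion latent from $Y$, runs the reverse process, and reweights the results. The costs of guessing and reweighting add rather than multiply.

2) We prove that this estimator is optimal among all adaptive black-box estimators, without assuming any product structure.

3) We compute the exact exponent for memoryless channels and linear inverse problems. Below this exponent, there are priors on which the CME has error $o(N)$ and the estimator has error $\Omega(N)$.

4) We show that exponential lower bounds persist when the DM is accurate at every input.

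## 2 RELATED WORK

**Diffusion-based Estimation.** Guidance methods approximate the posterior score (Chung et al., 2023). Sequential Monte Carlo methods are consistent as the number of particles grows (Wu et al., 2023; Cardoso et al., 2024). Efficient guarantees exist under additional conditions on the prior and the operator (Bruna and Han, 2024; Lee et al., 2026). Moitra et al. (2026) treat certain low-rank quadratic tilts as mixtures of linear tilts, which is related to our guessing stage.

**Lower Bounds.** The closest work is Gupta et al. (2024). Assuming one-way functions, they show that posterior sampling takes superpolynomial time for an inpainting operator. Under an exponential hardness assumption, they show that rejection sampling is essentially optimal. Bruna and Han (2024) derive conditional hardness from Ising models. These results concern running time, whereas ours count calls. In exchange, ours are unconditional, cover general observation models, and give exact exponents.

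Xun and Price (2026) prove an $\widetilde\Omega(\sqrt N)$ query lower bound for unconditional sampling. We borrow their idea of hiding a random codebook behind an $L^2$-accurate denoiser.

**Information Measures and Sampling Tools.** The minimum of $I(X;U|Y)$ over couplings is the *unique information* of Bertschinger et al. (2014), a quantitative form of the order of Blackwell (1953). Our results give it a computational meaning. The estimator combines two-stage weights (Pitt and Shephard, 1999) with unbiased likelihood estimates (Andrieu and Roberts, 2009). Chatterjee and Diaconis (2018) determined the sample size of one-stage importance sampling. The analysis of the reverse process in Lemma 4.1 is standard (Chen et al., 2023; Montanari, 2023).

## 3 PRELIMINARIES

**Problem Formulation.** The signal $X$ has an unknown prior $\mu$ on a known compact set $\mathcal K\subseteq\{x\in\mathbb R^N:\|x\|^2\le N\}$. The observation has a known density $W(y|x)$ with respect to a $\sigma$-finite measure on a standard Borel space. Our only regularity assumption is that, for some $L\ge1$,

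$$\mathrm{TV}\big(W(\cdot|x),W(\cdot|x')\big)\le L\|x-x'\|.\tag{1}$$

This holds for every $W$ if the points of $\mathcal K$ are $1/L$-separated. It also holds for $Y=AX+Z$ with standard Gaussian $Z$.

**Diffusion Models.** After rescaling, the latent of a DM at signal-to-noise ratio (SNR) $s$ is $U_s=sX+B_s$, where $B$ is a standard Brownian motion. Write $\varphi_s(u|x)=\mathcal N(u;sx,s\mathbf I)$ and $D_s(u)=\mathbb E[X|U_s=u]$.

Throughout, $m$ and $m'$ are powers of two and $\mathcal S_m=\{1/m,2/m,\dots,m\}$. An *$m$-accurate DM* is a family of maps $\hat D_s$ with

$$\mathbb E\|\hat D_s(U_s)-D_s(U_s)\|^2\le m^{-2}\qquad(s\in\mathcal S_m).\tag{2}$$

The left side is the excess denoising loss.

An estimator knows $W$, receives $Y$, and may evaluate $\hat D_s(u)$ at adaptively chosen pairs $(s,u)$. It may be randomized, and all other computation is free. The *cost* $Q_{m,\varepsilon}(W)$ is the least number of calls with which one estimator achieves

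$$\mathbb E\|\hat X-\mathbb E[X|Y]\|^2\le\varepsilon N\tag{3}$$

for every prior on $\mathcal K$ and every $m$-accurate DM for that prior. By projection, we may assume $\|\hat X\|^2\le N$.

Let $p(y)$ and $p_s(u)$ be the marginal densities of $Y$ and $U_s$. The information densities are

$$i(x;y)=\log\frac{W(y|x)}{p(y)},\qquad i_s(x;u)=\log\frac{\varphi_s(u|x)}{p_s(u)}.$$

The letter $C$ denotes universal constants.

## 4 MSE-OPTIMAL ESTIMATION

### 4.1 Discussion of the DM-based Estimator

A DM can estimate the likelihood of a latent, and it can generate a signal from a latent.

**Lemma 4.1.** *Let $m'\ge2m$, and let $\mathcal K_0\subseteq\mathcal K$ be a finite $\sqrt{N/m'}$-net. An $m'$-accurate DM yields two randomized routines, each using at most $m'^2$ calls. On input $v=(s,u)$ with $s\in\mathcal S_m$, the first returns a number $\ell(v)\ge0$, and the second returns a point of $\mathcal K_0$ with law $\hat p(\cdot|v)$. There is a random $X'\in\mathcal K_0$, with law $\mu'$ and $\mathbb E\|X'-X\|\le3\sqrt{N/m'}$, such that for each $s\in\mathcal S_m$,*

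$$\int\mathbb E\,\ell(s,u)\,du=1,\qquad\sum_x\int\mathbb E\big|\ell(s,u)\hat p(x|s,u)-\mu'(x)\varphi_s(u|x)\big|\,du\le C\sqrt{Nm/m'}.\tag{4}$$

The proof is in Appendix A.

**Proposed Estimator.** A *plan* consists of conditional probability densities $w(v|y)$ and $c(y|v)$, together with joint densities $P(y,v|x)$ for $x\in\mathcal K_0$ whose marginals satisfy

$$P(y|x)=W(y|x),\qquad P(v|x)\le m\,\varphi_s(u|x)\quad\text{for }v=(s,u)\in\mathcal S_m\times\mathbb R^N.\tag{5}$$

The second condition keeps the latent in the region where (2) controls the DM. Given $k\ge0$, call $(x,y,v)$ *good* if

$$P(v|x,y)\le e^kw(v|y)\quad\text{and}\quad P(y|x,v)\le e^kc(y|v).$$

Let $f(x)$ be the probability under $P(\cdot,\cdot|x)$ that the triple is not good, and put

$$K(y|x,v)=\frac{P(y,v|x)}{\varphi_s(u|x)}\,\mathbf 1\{(x,y,v)\text{ is good}\}.$$

> **Algorithm 1: Two-stage DM-based estimation.** Input: an observation $y$, a plan, and a sample size $J$.
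> 1. Draw $v_1,\dots,v_J\sim w(\cdot|y)$ and set $a_j=\ell(v_j)\,c(y|v_j)/w(v_j|y)$.
> 2. For $l=1,\dots,J$, draw an index $j$ with probability proportional to $a_j$, draw $x_l\sim\hat p(\cdot|v_j)$, and set $b_l=K(y|x_l,v_j)/c(y|v_j)$.
> 3. Return $\hat X=\sum_lb_lx_l/\sum_lb_l$. Return $0$ if all $a_j$ or all $b_l$ vanish.

**Proposition 4.2.** *Let $\varepsilon\in(0,1/2)$, $m'\ge CNm^7L^2/\varepsilon^2$, and $J=\lceil m^3e^k/\varepsilon^2\rceil$. With an $m'$-accurate DM, Algorithm 1 uses at most $2Jm'^2$ calls, and*

$$\mathbb E\|\hat X-\mathbb E[X|Y]\|^2\le CN\big(\varepsilon+\mathbb Ef(X')\big).$$

*Proof sketch:* Each of the two goodness conditions bounds the variance of one stage. See Appendix B.

**Discussion:** Step 1 pays for information that the latent has and the observation lacks. Step 2 pays for information that the observation has and the latent lacks. Resampling between the steps makes the two costs add.

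### 4.2 Analysis for General Observation Models

**Definition 4.3.** For a finitely supported prior $\mu$, consider joint laws of $(X,Y,V)$ with $X\sim\mu$ that satisfy (5). Take the infimum of all $k\ge0$ for which one such law satisfies

$$P(X|Y,V)\le e^k\min\{P(X|Y),\,P(X|V)\}\tag{6}$$

with probability at least $1-\varepsilon$. The *information distance* $d_{m,\varepsilon}(W)$ is the supremum of this infimum over $\mu$.

Thus neither observation adds more than $k$ nats about $X$ to the other.

**Theorem 4.4 (Main Result).** *There is a universal constant $C$ with the following property. Let $W$ satisfy (1), let $\varepsilon\in(0,1/2)$, and put $\Gamma=2NL/\varepsilon$. For all $m$ and all $m'\ge(m\Gamma)^C$,*

$$Q_{m',\,C\varepsilon}(W)\le m'^3\exp d_{m,\varepsilon}(W),\tag{7}$$

$$\exp d_{m',\varepsilon}(W)\le(m\Gamma)^C\big(1+Q_{m,\,\Gamma^{-C}}(W)\big).\tag{8}$$

*Proof sketch:* For (7), a minimax argument gives one random plan that serves all priors. For (8), we use a random codebook as the prior. The DM reveals a codeword only at latents that pass a test of our choice. A successful estimator must therefore guess, from $Y$ alone, a latent that passes the test and is nearly as informative as $Y$. Since the test is arbitrary, duality turns these guesses into a coupling that satisfies (6). See Appendices C and D.

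**Discussion:** Suppose $L$ is polynomial in $N$. Then the following two statements are equivalent.

- Every inverse-polynomial accuracy can be reached with polynomially many calls to a DM of sufficient polynomial accuracy.
- For every inverse-polynomial $\varepsilon$, some polynomial $m$ gives $d_{m,\varepsilon}(W)=O(\log N)$.

### 4.3 Analysis for Memoryless and Linear Models

**Memoryless Models.** Let $\mathcal K=\mathcal X^N$ for a finite set $\mathcal X\subset[-1,1]$. Each coordinate passes independently through the same scalar channel, whose output space is arbitrary. Define

$$\mathcal E=\sup_{P}\ \inf_{s>0}\ \inf\ \max\{I(X;U_s|Y),\,I(X;Y|U_s)\}.\tag{9}$$

Here $X\sim P$ is a scalar in $\mathcal X$. The inner infimum runs over joint laws with the prescribed marginals for $(X,Y)$ and $(X,U_s)$.

**Linear Models.** Let $\mathcal K$ be the whole ball and let $Y=AX+Z$ with standard Gaussian $Z$. Suppose the eigenvalues $\lambda_i$ of $A^{\mathsf T}A$ are bounded by a constant $\bar\lambda$. Define

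$$G_\pm(\rho,s)=\frac1{2N}\sum_{i=1}^N\Big(\pm\log\frac{1+s\rho_i}{1+\lambda_i\rho_i}\Big)_+,\qquad\mathcal E=\max_{\rho\ge0,\ \sum_i\rho_i\le N}\ \min_{s\ge0}\ \max\{G_+,G_-\}.\tag{10}$$

**Theorem 4.5.** *Let $m\ge N^{20}$ and $\log m=o(N)$. For both models,*

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \Big|\frac1N\log(1+Q_{m,\varepsilon})-\mathcal E\Big|=0.$$

*In the memoryless model, $\mathcal E=0$ exactly when, under the uniform input, $Y$ is independent of $X$, or $Y$ determines $X$, or the posterior given $Y$ has the same law as the posterior given some $U_s$.*

*Proof sketch:* The upper bound uses product plans, mixed over the empirical type of the signal. The lower bound uses a codebook of rate just below $I(X;Y)$. See Appendix E.

**Discussion:** The last of the three cases is equivalence to AWGN in the sense of Blackwell. For every other nondegenerate channel, even a small constant accuracy per coordinate needs exponentially many calls.

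### 4.4 Analysis under a Uniform Error Bound

Condition (2) allows large errors at unlikely inputs. Let $Q^\infty_{m,\varepsilon}$ be the cost when (2) is strengthened to $\sup_u\|\hat D_s(u)-D_s(u)\|\le1/m$. Write $\mathrm{Hel}^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$.

**Proposition 4.6.** *Let $\log m=o(N)$. Then $Q^\infty_{m,\varepsilon}\ge e^{\Omega(N)}$ for some constant $\varepsilon>0$ in each of the following cases.*

*(a) The model is linear, and the empirical variance of the $\lambda_i$ stays bounded away from zero.*

*(b) The model is memoryless, and some input law $P$ has*

$$h:=\inf_{s>0}\mathbb E\inf_{u\in\mathbb R}\mathrm{Hel}^2\big(P(\cdot|Y),P(\cdot|U_s=u)\big)>0.$$

The proof is in Appendix F.

## 5 EXAMPLES

**Colored Noise and Deblurring.** Let $\operatorname{mad}$ denote the mean absolute deviation from the mean. For invertible $A$,

$$\tfrac14\operatorname{mad}\big(\log(1+\lambda_i)\big)\le\mathcal E\le\tfrac14\operatorname{mad}(\log\lambda_i).\tag{11}$$

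The lower bound, valid for every $A$, takes $\rho_i=1$ in (10). The upper bound takes $s$ to be the geometric mean of the $\lambda_i$. The bounds meet at high SNR. For example, if half the singular values are twice the other half, the cost approaches $2^{N/4}$ on the exponential scale. By contrast, the exponent of importance sampling from the prior grows without bound with the SNR.

**Inpainting.** Suppose a fraction $\theta\in(0,1)$ of the coordinates is observed at SNR $\lambda\ge1$. Then

$$\mathcal E=\tfrac12\theta(1-\theta)\log\lambda+O(1).$$

The lower bound is the one in (11). The upper bound follows from $s=\lambda^\theta$ and Jensen's inequality. Importance sampling from the prior has worst-case exponent $\frac12\theta\log\lambda+O(1)$. When half the pixels are missing, the optimal cost is roughly the square root of that baseline.

**Other Noise Models.** In AWGN, the log-likelihood ratio between two inputs is unbounded and has no atoms. Nondegenerate quantizers, Poisson channels, and erasure channels produce atoms, while Laplace noise produces a bounded ratio. All of them therefore have $\mathcal E>0$.

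## 6 CONCLUSION

The worst-case cost of MSE-optimal estimation with a pre-trained DM is the exponential of an information distance to AWGN. A two-stage sampler attains it, and the exponent is explicit for memoryless and linear models.

**Limitations.** We count black-box calls, and the plan in Theorem 4.4 need not be efficiently computable. The hard priors have exponentially many atoms and may depend on $W$. The bounds therefore leave room for fast methods for structured priors, or for random operators drawn independently of the prior. Proposition 4.6 does not identify the exact exponent and does not cover denoisers evaluated to infinite precision.

## References

- Andrieu, C. and Roberts, G. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.*
- Bertschinger, N., Rauh, J., Olbrich, E., Jost, J., and Ay, N. (2014). Quantifying unique information. *Entropy.*
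- Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.
- Cardoso, G., Janati, Y., Le Corff, S., and Moulines, E. (2024). Monte Carlo guided denoising diffusion models for Bayesian linear inverse problems. *ICLR.*
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR.*
- Chung, H., Kim, J., McCann, M., Klasky, M., and Ye, J. C. (2023). Diffusion posterior sampling for general noisy inverse problems. *ICLR.*
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*
- Fesl, B., Böck, B., Strasser, F., Baur, M., Joham, M., and Utschick, W. (2025). On the asymptotic mean square error optimality of diffusion models. *AISTATS.* arXiv:2403.02957.
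- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML.*
- Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS.*
- Lee, I., Xu, X., and Chi, Y. (2026). Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
- Moitra, A., Risteski, A., and Rohatgi, D. (2026). Steering diffusion models with quadratic rewards: a fine-grained analysis. Preprint.
- Montanari, A. (2023). Sampling, diffusions, and stochastic localization. Preprint.
- Pitt, M. and Shephard, N. (1999). Filtering via simulation: auxiliary particle filters. *J. Amer. Statist. Assoc.*
- Wu, L., Trippe, B., Naesseth, C., Blei, D., and Cunningham, J. (2023). Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS.*
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

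## A Proof of Lemma 4.1

Put $s_t=t/m'$ and $T=m'^2$. The process $U_s$ solves $dU_s=D_s(U_s)\,ds+d\tilde B_s$ for a Brownian motion $\tilde B$, and $D_s(U_s)$ is a martingale. The reverse process of the DM is the chain

$$\hat U_0=0,\qquad\hat U_{t+1}\sim\mathcal N\big(\hat U_t+\hat D_{s_t}(\hat U_t)/m',\ \mathbf I/m'\big),$$

with $\hat D_0:=0$. By Girsanov's theorem and the orthogonality of martingale increments, the relative entropy of $(U_{s_t})_{t\le T}$ with respect to $(\hat U_t)_{t\le T}$ is at most

$$\frac12\sum_{t<T}\int_{s_t}^{s_{t+1}}\mathbb E\|D_s(U_s)-\hat D_{s_t}(U_{s_t})\|^2ds\le\frac{N+1}{2m'}.$$

By Pinsker's inequality, the two path laws have $L^1$ distance at most $\sqrt{2N/m'}$.

Let $\pi(u)$ be a point of $\mathcal K_0$ nearest to $u/m'$, and put $X'=\pi(U_{m'})$. Since $\mathbb E\|U_{m'}/m'-X\|\le\sqrt{N/m'}$, we have $\mathbb E\|U_{m'}/m'-X'\|\le2\sqrt{N/m'}$. This gives the bound on $\mathbb E\|X'-X\|$.

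Let $s=s_t$. The second routine runs the chain from $\hat U_t=u$ and returns $\pi(\hat U_T)$. The first draws $(u_1,\dots,u_{t-1})$ from the Brownian bridge from $0$ to $u$. It returns the chain's density at $(u_1,\dots,u_{t-1},u)$ divided by the bridge density. Thus $\mathbb E\,\ell(s,\cdot)$ is the density of $\hat U_t$.

Given $U_s=u$, the true path before time $s$ is the same bridge and is independent of $X'$. Hence

$$\sum_x\int\mathbb E\big|\ell(s,u)\hat p(x|s,u)-p_s(u)\Pr(X'=x|U_s=u)\big|\,du$$

is the $L^1$ distance between the two joint laws of the path up to time $s$ and the rounded endpoint. It is at most $\sqrt{2N/m'}$.

Finally, given $U_{m'}$, the law of $U_s$ is $\mathcal N(sU_{m'}/m',\,s(1-s/m')\mathbf I)$. Its $L^1$ distance from $\varphi_s(\cdot|X')$ is at most $\sqrt s\,\|U_{m'}/m'-X'\|+\sqrt N s/m'$. Taking expectations and using $s\le m$ proves (4). ∎

## B Proof of Proposition 4.2

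Put $g(x)=(1,x/\sqrt N)$, so that $\|g\|\le\sqrt2$. A subscript $0$ denotes the first component. If $F=F_0\cdot(1,z)$ and $\hat F=\hat F_0\cdot(1,\hat z)$ with $F_0\ge0$ and $\|z\|,\|\hat z\|\le1$, the triangle inequality gives $F_0\|z-\hat z\|\le\sqrt2\|F-\hat F\|$. Therefore

$$F_0\|z-\hat z\|^2\le2\sqrt2\,\|F-\hat F\|.\tag{12}$$

Let $\bar a=J^{-1}\sum_ja_j$, and apply (12) to

$$F(y)=\int g(x)W(y|x)\,\mu(dx),\qquad\hat F(y)=\frac{\bar a}{J}\sum_lb_l\,g(x_l).$$

It suffices to prove $\int\mathbb E\|\hat F-F\|\,dy\le C(\varepsilon+\mathbb Ef(X'))$.

By (5) and the definition of goodness,

$$\int K\,dy\le m,\qquad K\le me^kc(y|v),\qquad K\varphi_s(u|x)\le e^kW(y|x)w(v|y).\tag{13}$$

Define

$$\xi(v)=\frac{\sum_x\ell(v)\hat p(x|v)K(y|x,v)g(x)}{w(v|y)},\qquad\xi^*(v)=\frac{\sum_x\mu'(x)\varphi_s(u|x)K(y|x,v)g(x)}{w(v|y)}.$$

Let $\bar\xi$ and $\bar\xi^*$ be their averages over $v_1,\dots,v_J$. We bound four errors.

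**Model error.** There are $m^2$ levels in $\mathcal S_m$. By (4) and the first bound in (13),

$$\int\mathbb E\|\bar\xi-\bar\xi^*\|\,dy\le Cm^3\sqrt{Nm/m'}\le\varepsilon.$$

**First stage.** Let $F'(y)=\sum_x\mu'(x)W(y|x)g(x)$. We have $\mathbb E\xi_0^*\le F_0'$, and (13) gives $\xi^*_0\le e^kF'_0$. Hence

$$\mathbb E\|\bar\xi^*-\mathbb E\xi^*\|\le\sqrt{2e^k/J}\;F_0'(y),$$

which integrates to at most $C\varepsilon$.

**Second stage.** Conditionally on step 1, $\hat F$ has mean $\bar\xi$. Since $b_l\le me^k$, its conditional variance is at most $2me^k\bar a\bar\xi_0/J$. By (4), $\int\mathbb E\bar a\,dy\le m^2$. The model error bound gives $\int\mathbb E\bar\xi_0\,dy\le2$. By Cauchy–Schwarz,

$$\int\mathbb E\|\hat F-\bar\xi\|\,dy\le\sqrt{4m^3e^k/J}\le2\varepsilon.$$

**Bias.** Discarding the triples that are not good gives $\int\|\mathbb E\xi^*-F'\|\,dy\le\sqrt2\,\mathbb Ef(X')$. By (1), $\int\|F'-F\|\,dy\le CL\,\mathbb E\|X'-X\|\le C\varepsilon$.

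Adding these bounds finishes the proof. ∎

## C Hard Priors and Their Diffusion Models

**Lemma C.1.** *Fix a prior $\mu$, an integer $M\ge1$, and $\eta\in(0,1)$. For each $s\in\mathcal S_m$, let $\mathcal V_s$ be a measurable set of pairs $(x,u)$, called visible, such that for $X\sim\mu$,*

$$\Pr\big((X,U_s)\notin\mathcal V_s,\ e^{i_s(X;U_s)}>\eta M\big)\le\eta.\tag{14}$$

*Suppose $Q=Q_{m,\varepsilon}(W)$ is finite. Jointly with $(X,Y)\sim\mu W$, there are vectors $\hat X,\hat X^\circ$ of norm at most $\sqrt N$ and queries $(s_l,u_l)_{l\le Q}$ with the following properties.*

*(i) The queries and $\hat X^\circ$ are independent of $X$ given $Y$.*

*(ii) $\hat X=\hat X^\circ$ unless $(X,u_l)\in\mathcal V_{s_l}$ for some $l$.*

*(iii) If $\mathcal G$ is an event determined by $(X,Y)$ on which $(M-1)e^{-i(X;Y)}\le\tau$, then*

$$\mathbb E\big[\|\hat X-X\|^2\mathbf 1_{\mathcal G}\big]\le2N\big(\varepsilon+32Nm^4\sqrt\eta+4\tau\big).$$

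*Proof.* Draw $x_1,\dots,x_M$ independently from $\mu$, and use their empirical law as the prior. Let $\mathcal L_s$ be the set of invisible pairs with $e^{i_s(x;u)}\le\eta M$. With $g$ as in Appendix B, put

$$F(u)=\frac1M\sum_jg(x_j)\varphi_s(u|x_j),$$

$$\hat F(u)=\frac1M\sum_{j:\,(x_j,u)\in\mathcal V_s}g(x_j)\varphi_s(u|x_j)+\int_{x:\,(x,u)\in\mathcal L_s}g(x)\varphi_s(u|x)\,\mu(dx).$$

The exact denoiser of the empirical prior satisfies $F=F_0\cdot(1,D_s/\sqrt N)$. Define $\hat D_s$ in the same way from $\hat F$, with value $0$ where $\hat F=0$.

By (14), the terms outside $\mathcal V_s\cup\mathcal L_s$ contribute at most $\sqrt2\,\eta$ to $\mathbb E\int\|F-\hat F\|\,du$. The terms in $\mathcal L_s$ have been replaced by their mean. Their total variance at $u$ is at most

$$\frac2M\int_{x:\,(x,u)\in\mathcal L_s}\varphi_s(u|x)^2\,\mu(dx)\le2\eta\,p_s(u)^2.$$

Thus $\mathbb E\int\|F-\hat F\|\,du\le2\sqrt{2\eta}$. By (12), the expected excess loss at each level is at most $8N\sqrt\eta$. Markov's inequality and a union bound show that the DM is $m$-accurate except with probability $8Nm^4\sqrt\eta$.

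By symmetry, we may take the signal to be $X=x_1$. Let $\hat X$ be the output of an optimal estimator that uses this DM. Its mean squared distance from the CME of the empirical prior is at most $N(\varepsilon+32Nm^4\sqrt\eta)$. Given $(X,Y)$, the expected posterior weight of the other codewords is at most $(M-1)e^{-i(X;Y)}$. This proves (iii).

Now run the estimator with the same randomness, but delete the term $j=1$ from $\hat F$. This *blind run* defines the queries and $\hat X^\circ$. Its DM is independent of $(X,Y)$, which gives (i). The two runs agree until a query makes $x_1$ visible, which gives (ii). ∎

## D Proof of Theorem 4.4

### D.1 Upper Bound

Let $k=d_{m,\varepsilon}(W)+1$, and let $\mathcal K_0$ be the net of Lemma 4.1. For each prior on $\mathcal K_0$, Definition 4.3 provides a joint law. Take $w=P(v|y)$ and $c=P(y|v)$. For points outside the support of the prior, use an independent Gaussian latent. By Bayes' rule, (6) says exactly that the triple is good. So this plan has $\mathbb Ef\le\varepsilon$ under that prior.

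By the separation theorem in $\mathbb R^{\mathcal K_0}$, some finite mixture of plans has averaged $f(x)\le2\varepsilon$ at every $x$. Draw a plan from this mixture and apply Proposition 4.2. Since $2J\le m'e^{k-1}$, this proves (7).

### D.2 Lower Bound

Fix a finitely supported $\mu$. Put $\epsilon=\varepsilon/5$ and $Q=Q_{m,\Gamma^{-C}}(W)$, which we may assume finite. Write $\mu(x|y)$ and $\mu_s(x|u)$ for the posteriors given $Y$ and given $U_s$.

**Step 1: Choice of parameters.** Let $U_s$ and $Y$ be independent given $X$. We claim that for all $s,z>0$,

$$\Pr\big(i(X;Y)>i_s(X;U_s)+\log(1/z)\big)\le z+2L\sqrt{N/s}.\tag{15}$$

To see this, generate $Y$ instead from the support point nearest to $U_s/s$. By (1), this changes the joint law by at most $2L\sqrt{N/s}$ in total variation. Under the new law, $X\to U_s\to Y$ is a Markov chain, so $\mathbb E[\mu(X|Y)/\mu_s(X|U_s)]\le1$. Markov's inequality gives (15).

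We also have $\mathbb E(i_s)_+\le sN/2+1$ and $\Pr(i\le-r)\le e^{-r}$. Hence there is an integer $R\le\Gamma^{O(1)}$ with $\Pr(|i(X;Y)|\ge R)\le\epsilon/4$. Set

$$\gamma=\frac{\epsilon}{8R},\qquad S=\lceil N(40L/\gamma)^2\rceil,\qquad\zeta=\frac{\gamma}{10\sqrt S},\qquad\tau=\frac{\gamma\zeta^2}{24N},$$

$$\eta=\Big(\frac{\tau}{32Nm^4}\Big)^2,\qquad\Lambda=\frac4{\epsilon\eta},\qquad Q'=\frac{16(Q+1)}{\epsilon\gamma}.$$

For large $C$, we have $\Gamma^{-C}\le\tau$ and $\Lambda+1\le m'$, and the set $\mathcal S=\mathcal S_m\cup\{S\}$ is contained in $\mathcal S_{m'}$.

**Step 2: A zero-sum game.** Let $v=(s,u)$ range over $\mathcal S\times\mathbb R^N$. Call $(x,y,v)$ *informative* if $\mu_s(x|u)\ge(\eta\tau/e)\,\mu(x|y)$.

Let $\mathcal F$ be the convex set of functions $\kappa\ge0$ that vanish on all other triples and satisfy

$$\kappa(x,y,v)\le Q'\mu(x)W(y|x)w(v|y)\tag{16}$$

for some conditional probability density $w$. For measurable $\alpha(x,y)$ and $\beta(x,v)$ with values in $[0,1]$, define

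$$\Phi(\kappa;\alpha,\beta)=\int\kappa\,(1-\alpha-\beta)+\mathbb E\alpha(X,Y)+\Lambda\sum_{s\in\mathcal S}\mathbb E\beta\big(X,(s,U_s)\big).$$

**Step 3: For every $(\alpha,\beta)$, some $\kappa\in\mathcal F$ has $\Phi\ge1-\epsilon$.** The choice $\kappa=0$ suffices unless

$$\Pr(\alpha\le1-\epsilon/2)\ge\epsilon/2\qquad\text{and}\qquad\sum_s\mathbb E\beta\le1/\Lambda.$$

So assume both. By Step 1, there is an integer $r$ such that

$$\mathcal G=\{\alpha\le1-\epsilon/2,\ \ r\le i(X;Y)<r+1\}$$

has probability at least $\gamma$. Put $M=\lceil\tau e^r\rceil$ and

$$\mathcal V_s=\{(x,u):\ \beta(x,(s,u))\le\epsilon/4,\ \ e^{i_s(x;u)}>\eta\tau e^r\}.$$

At each level $\Pr(\beta>\epsilon/4)\le\eta$, so (14) holds. On $\mathcal G$, a visible pair gives an informative triple.

Call $\{x:(x,u)\in\mathcal V_s\}$ the *pattern* of $u$. Since $\mu$ is finitely supported, there are finitely many patterns. Remove from $\mathcal V_s$ all $u$ whose pattern occurs only on a Lebesgue null set. This does not affect (14).

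Apply Lemma C.1. Part (iii) bounds the error on $\mathcal G$ by $12N\tau=\gamma\zeta^2/2$, so

$$\Pr\big(\mathcal G,\ \|\hat X-X\|\le\zeta\big)\ge\gamma/2.$$

Append to each run a final query at level $S$, namely $S$ times its output plus $\sqrt S Z$. Here $Z$ is a fresh standard Gaussian vector, common to both runs. When $\|\hat X-X\|\le\zeta$, the final query of the real run is within total variation $\gamma/20$ of $\varphi_S(\cdot|X)$. By (15) with $z=\gamma/20$,

$$\Pr\big(\mathcal G,\ (X,U_S)\notin\mathcal V_S\big)\le\gamma/10+\eta.$$

Since $\eta\le\gamma/20$, with probability at least $\gamma/4$ the event $\mathcal G$ holds and the real final query makes $X$ visible. By (ii), one of the $Q+1$ blind queries then makes $X$ visible.

Choose a blind query uniformly. Replace it by an absolutely continuous random point at the same level whose pattern contains its own. Let $w(v|y)$ be the resulting conditional density. By (i), the function

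$$\kappa=Q'\mu(x)W(y|x)w(v|y)\,\mathbf 1_{\mathcal G}(x,y)\,\mathbf 1_{\mathcal V_s}(x,u)$$

has mass at least $Q'\gamma/(4(Q+1))=4/\epsilon$. It lies in $\mathcal F$, and $1-\alpha-\beta\ge\epsilon/4$ wherever it is positive. Hence $\Phi\ge1$.

**Step 4: Extracting a coupling.** We use the minimax theorem of Fan (1953). If a function is affine in each of two arguments ranging over convex sets, and is continuous in a minimizing argument whose set is compact, then $\min\sup=\sup\min$.

The pairs $(\alpha,\beta)$ form a weak-* compact convex set, on which $\Phi$ is weak-* continuous. Hence a single $\kappa\in\mathcal F$ has $\Phi\ge1-2\epsilon$ for all $(\alpha,\beta)$. Let $\kappa^{XY}$ and $\kappa^{XV}$ be its marginals. Taking $\alpha=\mathbf 1\{\kappa^{XY}>\mu W\}$ and $\beta=\mathbf 1\{\kappa^{XV}>\Lambda\mu\varphi\}$ gives

$$\int\kappa-\int(\kappa^{XY}-\mu W)_+-\int(\kappa^{XV}-\Lambda\mu\varphi)_+\ge1-2\epsilon.$$

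Multiply $\kappa$ by $\min(1,\mu W/\kappa^{XY})\cdot\min(1,\Lambda\mu\varphi/\kappa^{XV})$. The new $\kappa$ lies in $\mathcal F$ and has mass at least $1-2\epsilon$. Its marginals are at most $\mu W$ and $\Lambda\mu\varphi$. Therefore

$$P=\kappa+(\mu W-\kappa^{XY})\,\varphi_S(u|x)\,\mathbf 1\{s=S\}$$

is a probability density that satisfies (5) with parameter $m'$.

Under $P$, the event $\kappa<\epsilon P$ has probability at most $3\epsilon$. By Markov's inequality, each of the events

$$w(V|Y)>P(V|Y)/\epsilon,\qquad\mu_s(X|U)>P(X|V)/\epsilon$$

has probability at most $\epsilon$, where $V=(s,U)$. Outside these three events, (16) and informativeness give

$$\frac{P(X|Y,V)}{P(X|Y)}=\frac{P(V|X,Y)}{P(V|Y)}\le\frac{Q'}{\epsilon^2},\qquad\frac{P(X|Y)}{P(X|V)}\le\frac{e}{\eta\tau\epsilon}.$$

So (6) holds with probability at least $1-\varepsilon$ and with $e^k\le(m\Gamma)^C(1+Q)$. Since $\mu$ was arbitrary, this proves (8). ∎

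## E Proof of Theorem 4.5

### E.1 Upper Bounds

We construct plans with parameter $m_0\le2N^2$, threshold $k=N(\mathcal E+3\delta)$, and $\max_xf(x)\to0$, for any fixed $\delta>0$. Proposition 4.2, with $(m_0,m)$ in place of $(m,m')$, then gives the upper bounds.

**Memoryless Models.** For each input law $P$, choose $s$ and a coupling whose value in (9) is below $\mathcal E+\delta$. Degrade $U_s$ to a slightly smaller dyadic level $s'$. This does not increase $I(X;U|Y)$, and it increases $I(X;Y|U)$ by at most $(s-s')/2$. It also ensures that a joint density exists.

For a fixed kernel from $\mathcal X$ to $(Y,U)$, both informations are continuous in $P$. By compactness, finitely many kernels serve all $P$ with value below $\mathcal E+2\delta$. Their levels lie in one fixed set $\mathcal S_{m_0}$.

For a signal $x$ of empirical type $P$, apply the corresponding kernel to each coordinate. Let $w_P$ and $c_P$ be the product conditional densities induced by $P$. Then

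$$\log\frac{P(v|x,y)}{w_P(v|y)}=\sum_i\log\frac{P(x_i|y_i,u_i)}{P(x_i|y_i)}.$$

The terms are independent, and their sum has mean $N\,I(X;U|Y)$. Its variance is $O(N)$ uniformly in $P$, because $t\log^2t\le1$ on $[0,1]$. The ratio involving $c_P$ is treated in the same way. Let $w$ and $c$ be the averages of $w_P$ and $c_P$ over the polynomially many types. Chebyshev's inequality gives $\max_xf(x)\to0$.

**Linear Models.** In an eigenbasis of $A^{\mathsf T}A$, a sufficient statistic is $Y_i=\lambda_ix_i+B_i(\lambda_i)$, where the $B_i$ are independent Brownian motions. Omit those $Y_i$ with $\lambda_i=0$. Couple this statistic with $U_i=sx_i+B_i(s)$.

Divide $[0,\bar\lambda]$ into bins of width $N^{-1/2}$, and group the indices by the bin of $\lambda_i$. For a signal $x$ and a group $b$, put $\rho_i=\lfloor\sum_{j\in b}x_j^2\rfloor/|b|$ for $i\in b$. Then $\sum_i\rho_i\le N$, and only $e^{o(N)}$ profiles $\rho$ occur.

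Take $m_0\in[N^2,2N^2]$. For each profile, choose $s\in\mathcal S_{m_0}$ that differs from all $\lambda_i$ and lies within $O(1/N)$ of a minimizer in $[0,\bar\lambda]$ of $\max G_\pm(\rho,\cdot)$. Let $w_\rho$ and $c_\rho$ be the conditional densities induced by the prior $\mathcal N(0,\operatorname{diag}\rho)$.

Under that prior, the information density of coordinate $i$ at SNR $t>0$ is

$$\iota_i(t)=\tfrac12\log(1+t\rho_i)+\frac{(tx_i+B_i(t))^2}{2t(1+t\rho_i)}-\frac{B_i(t)^2}{2t},\tag{17}$$

and $\iota_i(0)=0$. In each coordinate, the observation with the higher SNR is sufficient. So the logarithms of the two ratios in the definition of goodness are

$$\sum_{\lambda_i<s}\big(\iota_i(s)-\iota_i(\lambda_i)\big)\qquad\text{and}\qquad\sum_{\lambda_i>s}\big(\iota_i(\lambda_i)-\iota_i(s)\big).$$

For fixed $x$, both sums have variance $O(N)$, and

$$\mathbb E\,\iota_i(t)=\tfrac12\log(1+t\rho_i)+\frac{t\,(x_i^2-\rho_i)}{2(1+t\rho_i)}.$$

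In either sum, the coefficient of $x_i^2-\rho_i$ is bounded and is Lipschitz in $\lambda_i$. Within each group, $0\le\sum(x_i^2-\rho_i)<1$. The two means are therefore $NG_\pm(\rho,s)+O(\sqrt N)$. Average $w_\rho$ and $c_\rho$ over the profiles and apply Chebyshev's inequality.

### E.2 Lower Bounds

**Lemma E.1.** *Let $\log m=o(N)$, and fix $\delta,\sigma>0$. Suppose that for each $N$ there are a prior $\mu$, numbers $I,s_0,q>0$, and sets $\mathcal G,\mathcal V$ with the following properties.*

*(a) With probability $1-o(1)$, $(X,Y)\in\mathcal G$ and $i(X;Y)\ge N(I-\delta/2)$.*

*(b) With probability $1-e^{-\Omega(N)}$, $(X,U_{s_0})\in\mathcal V$ and $i_{s_0}(X;U_{s_0})\le N(I-3\delta/2)$.*

*(c) For all $y$ and $u$, $\Pr\big((X,y)\in\mathcal G,\ (X,u)\in\mathcal V\mid Y=y\big)\le q$.*

*(d) $\mathbb E\|X-\mathbb E[X|Y]\|^2\ge\sigma^2N$.*

*Then $Q_{m,\varepsilon}\ge\sigma^2/(17q)$ for $\varepsilon\le\sigma^2/4$ and large $N$.*

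*Proof.* Put $M=\lceil e^{N(I-\delta)}\rceil$. For $s<s_0$, take $\mathcal V_s=\emptyset$. Since $U_s$ is a degraded version of $U_{s_0}$, we have $\mathbb Ee^{i_s-i_{s_0}}\le1$. Hence $i_s\le N(I-5\delta/4)$ with probability $1-e^{-\Omega(N)}$.

For $s\ge s_0$, call $(x,u)$ visible if degrading $u$ to level $s_0$ gives a pair in $\mathcal V$ with probability at least $1/2$. This at most doubles both the probability of missing $\mathcal V$ and the bound in (c). So (14) holds at all levels with $\eta=e^{-\Omega(N)}$.

Lemma C.1 now gives $\mathbb E\|\hat X-X\|^2\le(2\varepsilon+o(1))N$ and $\Pr(\hat X\ne\hat X^\circ)\le2Qq+o(1)$. By (d) and part (i) of that lemma, $\mathbb E\|\hat X^\circ-X\|^2\ge\sigma^2N$. Therefore $\sigma^2\le2\varepsilon+8Qq+o(1)$. ∎

**Memoryless Models.** Fix an input law $P$ whose value $\mathcal E_P$ in (9) is positive. Letting $s\to0$ and $s\to\infty$ shows that $I:=I(X;Y)$ and $H(X|Y)$ are both positive. So $\mu=P^{\otimes N}$ satisfies (d).

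For small $\delta$, choose $s_0$ with $I(X;U_{s_0})=I-2\delta$, and write $U=U_{s_0}$. Every coupling has $I(X;Y|U)=I(X;U|Y)+2\delta$, and hence

$$H(X|Y,U)\le H(X|Y)-\mathcal E_P+2\delta.\tag{18}$$

Choose finite quantizations with $I(X;Y|[Y])+I(X;U|[U])\le\delta$. Any coupling of the quantized variables lifts to a coupling of the original ones: draw $Y$ given $(X,[Y])$ and $U$ given $(X,[U])$ independently. The lift has $I(X;Y,U|[Y],[U])\le\delta$. So (18) holds for $H(X|[Y],[U])$ with $3\delta$ in place of $2\delta$. By compactness, it holds with $4\delta$ whenever the laws of $(X,[Y])$ and $(X,[U])$ lie in small enough neighborhoods of the true ones.

Let $\mathcal G$ and $\mathcal V$ require the joint types of $(x,[y])$ and $(x,[u])$ to lie in these neighborhoods. In $\mathcal G$, also require $\mu(x|y)\le e^{-N(H(X|Y)-\delta)}$. The law of large numbers gives (a). Chernoff's bound gives (b), because the scalar information density is bounded above.

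For fixed $y$ and $u$, there are polynomially many joint types of $(x,[y],[u])$. Each contains at most $e^{NH(X|[Y],[U])}$ sequences $x$, where the entropy is that of the type. So (c) holds with $q=e^{-N(\mathcal E_P-6\delta)}$. Apply Lemma E.1, let $\delta\to0$, and take the supremum over $P$.

**Linear Models.** We may assume $\mathcal E>4\delta$. Take an optimal profile in (10), set its entries above a large constant to zero, and multiply it by a constant slightly below one. Since $\log(1+\bar\lambda r)/r\to0$ as $r\to\infty$, we can do this while changing $G_\pm$ by at most $\delta$ for all $s\le\bar\lambda$. Call the new profile $\rho$.

Let $\nu=\mathcal N(0,\operatorname{diag}\rho)$ and $\mu=\nu(\cdot|\mathcal K)$. Then $\nu(\mathcal K)=1-e^{-\Omega(N)}$. Given either observation, the $\nu$-posterior mass of $\mathcal K$ is at least $1/2$ with probability $1-e^{-\Omega(N)}$. On this event, the information densities under $\mu$ and $\nu$ differ by at most $\log2$.

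Put $I=G_-(\rho,0)$, which exceeds $3\delta$. Choose $s_0\le\bar\lambda$ with $\frac1{2N}\sum_i\log(1+s_0\rho_i)=I-2\delta$. At $s_0$ we have $G_--G_+=2\delta$, so $G_+(\rho,s_0)\ge\mathcal E-3\delta$.

Let $\mathcal H=\{i:\lambda_i<s_0\}$, and view (17) as a function of the signal and the observation. Define the two sets as follows.

- $\mathcal V$ requires $\sum_{\mathcal H}\iota_i(s_0)\ge\frac12\sum_{\mathcal H}\log(1+s_0\rho_i)-\delta N$.
- $\mathcal G$ requires $\sum_{\mathcal H}\iota_i(\lambda_i)\le\frac12\sum_{\mathcal H}\log(1+\lambda_i\rho_i)+\delta N$ and $\nu(\mathcal K|y)\ge1/2$.

Under $\nu$, each centered $\iota_i$ is half a difference of two $\chi^2_1$ variables. Bernstein's inequality gives (a) and (b).

The $\nu$-posterior of $X_{\mathcal H}$ given $y$ has density $\exp\sum_{\mathcal H}\iota_i(\lambda_i)$ with respect to its prior. For fixed $u$, the function $\exp\sum_{\mathcal H}\iota_i(s_0)$ has prior mean one. Markov's inequality therefore gives (c) with $q=2e^{-N(G_+(\rho,s_0)-2\delta)}$.

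Finally, the minimum MSE under $\mu$ is at least

$$\sum_i\frac{\rho_i}{1+\lambda_i\rho_i}-o(N)\ge\frac{2NG_+(\rho,s_0)}{\bar\lambda}-o(N)\ge\frac{\delta N}{\bar\lambda},$$

which gives (d). Lemma E.1 yields the exponent $\mathcal E-5\delta$.

### E.3 When the Exponent Vanishes

If $Y$ is independent of $X$ or determines $X$, let $s\to0$ or $s\to\infty$, respectively. If the posteriors given $Y$ and $U_s$ have the same law, generate both observations from one copy of the posterior vector. This vector is a sufficient statistic, so both conditional informations vanish for every $P$.

Conversely, let $P$ be uniform, let $0<I(X;Y)<H(X)$, and suppose $\mathcal E=0$. Take couplings at levels $s_j$ for which both conditional informations tend to zero. Then $I(X;U_{s_j})\to I(X;Y)$, so a subsequence of $s_j$ converges to some $s\in(0,\infty)$. By Pinsker's inequality, both $P(\cdot|Y)$ and $P(\cdot|U_{s_j})$ approach $P(\cdot|Y,U_{s_j})$ in $L^1$. Thus $P(\cdot|Y)$ and $P(\cdot|U_s)$ have the same law. ∎

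## F Proof of Proposition 4.6

In each case we choose a base prior $\mu$ and a background prior $\mu_0$. The base prior will have $i(X;Y)=NI+o(N)$ in probability and minimum MSE $\Omega(N)$. For a small $\delta<I$, draw $M=\lceil e^{N(I-\delta)}\rceil$ codewords from $\mu$. The actual prior is the equal mixture of their empirical law and $\mu_0$.

Its denoiser is $N$-Lipschitz, since its Jacobian is a posterior covariance. Let $[u]$ round $u$ to a lattice with error at most $1/(2mN)$, and put

$$\hat D_s(u)=D_s([u])+\xi_{s,[u]}.$$

Here the $\xi_{s,[u]}$ are independent and uniform on a centered cube of side $1/(m\sqrt N)$. This DM has error at most $1/m$ everywhere.

With probability $1/2$, the signal is a codeword, say $X=x_1$. Given $(X,Y)$, the other codewords have expected posterior weight at most $Me^{-i(X;Y)}$. The background has weight at most this quantity times a likelihood ratio of mean at most one. So the CME equals $X+o(\sqrt N)$ in probability.

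For the blind run, delete the atom $x_1$ from the prior. This changes $D_s(u)$ by at most $2\sqrt N\omega$, where

$$\omega=\min\Big\{1,\ \frac{\varphi_s(u|X)}{M\int\varphi_s(u|x)\,\mu_0(dx)}\Big\}.$$

At a new lattice point, the law of the answer changes by at most $2mN^{3/2}\omega$ in total variation.

Suppose that $\Pr(\mathcal G)\to1$ and $\mathbb E[\omega\mathbf 1_{\mathcal G}|Y=y]\le q$ for all $y,s,u$. Then the two runs can be coupled to agree except with probability $2mN^{3/2}Qq+o(1)$. As in Lemma E.1, it suffices to prove $q=e^{-\Omega(N)}$.

**(a)** Let $\nu=\mathcal N(0,(1-\delta)\mathbf I)$ and $\mu=\nu(\cdot|\mathcal K)$, and let $\mu_0$ be uniform on $\mathcal K$. Let $\mathcal G=\{\nu(\mathcal K|y)\ge1/2\}$.

Let $v_a$ and $v_g$ be the arithmetic and geometric means of the $\nu$-posterior variances $(1-\delta)/(1+(1-\delta)\lambda_i)$. Then $I=\frac12\log((1-\delta)/v_g)$. By hypothesis, $v_a-v_g$ is bounded away from zero, uniformly for small $\delta$. Put $\bar v=(v_a+v_g)/2$.

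Let $r$ be the distance from $X$ to the line spanned by $u$, using any line through the origin if $u=0$. By Anderson's inequality and $\chi^2$ concentration, on $\mathcal G$ we have

$$\Pr(r^2<\bar vN\mid Y=y)\le e^{-\Omega(N)}.$$

Every $x$ with $\|x\|\le\|X\|$ and $u^{\mathsf T}x\ge u^{\mathsf T}X$ satisfies $\varphi_s(u|x)\ge\varphi_s(u|X)$. These points include a cone with base radius $r$ and height at least $r^2/(2\|X\|)$. If $r^2\ge\bar vN$, this cone has $\mu_0$-mass at least $\bar v^{N/2}N^{-O(1)}$. In that case,

$$\omega\le e^{O(\delta)N}(v_g/\bar v)^{N/2},$$

which is exponentially small for small $\delta$.

**(b)** Take $\mu=\mu_0=P^{\otimes N}$. Letting $s\to0$ and $s\to\infty$ shows that $h>0$ forces $I(X;Y)>0$ and $H(X|Y)>0$.

Put $h_s(y)=\inf_u\mathrm{Hel}^2(P(\cdot|y),P(\cdot|U_s=u))$. These functions are squared distances to subsets of a compact metric space, so they form a totally bounded class in the supremum norm. The law of large numbers therefore holds uniformly in $s$, and the event

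$$\mathcal G=\Big\{i(X;Y)\le N(I+\delta),\ \ \inf_s\sum_ih_s(Y_i)\ge N(h-\delta)\Big\}$$

has probability tending to one.

On $\mathcal G$, the inequality $\min(1,z)\le\sqrt z$ gives $\omega\le e^{\delta N}\sqrt{\mu_s(X|u)/\mu(X|y)}$. Both posteriors are product laws, so

$$\mathbb E[\omega\mathbf 1_{\mathcal G}|Y=y]\le e^{\delta N}\prod_i\big(1-h_s(y_i)\big)\le e^{-N(h-2\delta)}$$

whenever $y$ satisfies the second condition of $\mathcal G$. For other $y$, the left side is zero. Taking $\delta<h/2$ finishes the proof. ∎
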